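# Near-Optimal Representations for Hierarchical Reinforcement Learning Need Not Exist

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether near-optimal goal representations exist in goal-conditioned hierarchical reinforcement learning. Nachum et al. (2019) bound the sub-optimality of a hierarchy that sets a goal every $c$ steps by a representation learning loss. We ask how much sub-optimality remains when the representation is the best possible, its dimension is unlimited, and both levels are optimized exactly. For their low-level objective, the worst-case loss tends to exactly a $1-1/c$ fraction of the range of returns as the discount $\gamma$ tends to 1. For the standard distance objective, the best representation always retains $1/c$ of the optimal return, and sometimes retains only $O(\log c/c)$ of it. For both objectives, and all $c\ge2$ and $\gamma\ge1/2$, the worst-case loss is a $\Theta(\gamma^c)$ fraction of the range. Giving the last of the $c$ steps its own goal removes the loss.

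## 1 Introduction

In a goal-conditioned hierarchy, a higher-level policy periodically chooses a goal, and a lower-level policy is rewarded for being near it (Dayan & Hinton, 1993; Nachum et al., 2018). Nearness is measured after mapping states through a representation. Nachum et al. (2019) defined the sub-optimality of a representation as the return lost by the best hierarchy that uses it. They proved that this loss is small if the representation supports an accurate model of the dynamics, provided the low-level objective is reweighted and given an entropy term.

Their analysis treats sub-optimality as the price of compressing the state. This suggests that a sufficiently rich representation would make it vanish. We ask whether that is true: *does every task have a near-optimal representation, and if not, how bad can the best one be?*

The answer is that the best representation can lose almost everything. Whatever the representation, a goal gives the lower level one reward function on states, which it must use for all $c$ steps. That function has to express both what is worth collecting on the way and where it is good to be at the end. We construct tasks in which no function does both, and prove matching guarantees that limit the damage. The lower bounds hold even for representations designed with full knowledge of the task. To our knowledge they are the first for this architecture that apply to all representations at once.

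## 2 Framework

We follow Nachum et al. (2019). Let $\mathcal M=(S,A,R,T)$ be a finite MDP with state rewards $R:S\to[0,1]$ and discount $\gamma\in(0,1)$. Values are expectations of $\sum_{t\ge0}\gamma^tR(s_t)$, so they lie in $[0,H]$, where $H=1/(1-\gamma)$. We write $V^*$ for the optimal value function.

Time is divided into *rounds* of $c$ steps. Within a round, $s_0$ is the initial state and step $k$ is the transition to $s_k$. Let $\Pi$ be the set of all randomized, non-stationary $c$-step policies, and let $P_k$ be the law of $s_k$ under a given $\pi\in\Pi$.

Fix a representation $f:S\to\mathbb R^d$, a distance $D$ and a positive prior $\rho$. At the start of a round the higher level chooses $g\in\mathbb R^d$. The lower level then runs

$$\Psi(s_0,g)\in\arg\max_{\pi\in\Pi}\sum_{k=1}^c\lambda_k\,\mathbb E\big[-D(f(s_k),g)+\tau\log\rho(s_k)-\tau\log P_k(s_k)\big].\tag{1}$$

Here $\lambda_k=\gamma^{k-1}$ for $k<c$ and $\lambda_c=w\gamma^{c-1}$, with $w\in[1,H]$ and $\tau\ge0$. Two cases matter most:

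- The **standard objective** has $w=1$ and $\tau=0$. It is Equation 1 of Nachum et al. (2019).
- The **corrected objective** has $w=H$ and $\tau=1$. It is the objective in their main result, Claim 4.

When $\tau>0$, strict concavity implies that all maximizers have the same marginals. When $\tau=0$, some rule for ties is needed, since otherwise $\Psi$ could answer a constant reward with the optimal policy. We assume only that if *all* policies tie, the lower level repeats a default action specified with the MDP. Other ties may be broken in any way, even in favor of the task.

## 3 Irreducible Sub-Optimality

The representation, distance, prior and goal enter Equation 1 only through the function $r=-D(f(\cdot),g)+\tau\log\rho$. The lower level maximizes

$$\sum_{k=1}^c\lambda_k\,\mathbb E\big[r(s_k)-\tau\log P_k(s_k)\big].\tag{2}$$

Conversely, the one-hot representation with squared Euclidean distance produces every $r\in\mathbb R^S$ up to an additive constant. It is therefore a best representation for every task.

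Let $W(s)$ be the supremum of the value at $s$ over higher-level policies that may choose any $r\in\mathbb R^S$ in each round. We call $\max_s(V^*(s)-W(s))$ the *irreducible sub-optimality* of $\mathcal M$. It is the least sub-optimality, in the sense of Nachum et al. (2019), that any representation attains. Its worst case, as a fraction of the range of returns, is

$$F=\sup_{\mathcal M}\ \max_{s\in S}\ \frac{V^*(s)-W(s)}{H}\in[0,1].$$

The number $F$ depends only on $c,\gamma,w$ and $\tau$.

## 4 Temporal Abstraction Leads to Irreducible Sub-Optimality

### 4.1 Short Rounds ($c\le2$) and No Entropy Term

When $c=1$ nothing is lost, because $r=V^*$ makes the lower level act optimally. Two steps are enough to change this.

**Claim 1.** *Let $c=2$, $w=H$ and $\tau=0$. As $\gamma\to1$, there are two-state MDPs with $V^*\ge(1-o(1))H$ and $W\le(\frac12+o(1))H$.*

*Proof.* Let $S=A=\{0,1\}$ and $R(s)=s$, with default action 0. Let
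$$T(1\mid s,a)=(1-\xi)a+\xi(1-s),\qquad \xi=2/(\gamma H).$$
The next state equals the action with probability $1-o(1)$, which gives the bound on $V^*$.

Put $\alpha=r(1)-r(0)$. Changing the second action from 0 to 1 changes the objective by a positive multiple of $\alpha$. Changing the first action changes it by $(1-\xi)(1-\gamma H\xi)\alpha=-(1-\xi)\alpha$. So the lower level takes opposite actions in the two steps if $\alpha\ne0$, and takes action 0 twice if $\alpha=0$. ∎

### 4.2 General Rounds and the Corrected Objective

The entropy term makes the problem harder. It gives the lower level the effective reward $r-\tau\log P_k$, which depends on $k$. A well-chosen goal might use this dependence as a clock. Our main result shows that this does not improve the worst case.

**Theorem 2.** *Let $c\ge2$.*

*(a) For all $\gamma,w,\tau$, we have $F\le1-1/c$.*

*(b) For every $\epsilon>0$ there are a constant $C_\epsilon$, independent of $c$, and an MDP with $O_\epsilon(c)$ states with the following property. If $H\ge c^{C_\epsilon}$, $w=H$ and $\tau\ge0$, then at every state*
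$$V^*(s)\ge(1-\epsilon)H\qquad\text{and}\qquad W(s)\le(1/c+\epsilon)H.$$

*In particular, the corrected objective has $\lim_{\gamma\to1}F=1-1/c$.*

*Proof.* See the Appendix for this and all remaining proofs.

In part (b), a flat policy is rewarded at nearly every step, while every hierarchy is rewarded at no more than about one step per round. Part (a) needs only a one-dimensional representation, a multiple of $V^*$. In the worst case, further dimensions add nothing. The proof of (a) also applies to arbitrary positive weights $\lambda_k$. Hence no weighting has a larger worst-case loss than the limiting loss of the corrected objective.

The example in (b) is a circular road with a paid lane and an unpaid lane. The unpaid lane offers a tiny chance of jumping to a state of the agent's choice. This is nearly worthless for the task, but the terminal weight multiplies its worth to the lower level by $H$. If the effective reward at the last step varies appreciably, the lower level takes the unpaid lane to obtain the jump. If that reward is nearly constant, the entropy term takes over and pushes intermediate states to resemble terminal ones. We arrange for this to favor the unpaid lane too.

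### 4.3 The Standard Objective and General Horizons

The standard objective with $r=R$ nearly solves the road example. It has bad examples of its own, which use sparse rewards and are best measured in relative terms.

**Theorem 3.** *Consider the standard objective.*

*(a) In every MDP, $W(s)\ge V^*(s)/c$ for all $s$.*

*(b) For all sufficiently large $c$ there are an MDP with $c+2$ states and a state $s$ such that $V^*(s)\to1$ as $\gamma\to1$, while $W(s)\le130(\ln c)/c$ whenever $\gamma^c\ge1/2$.*

Both lower bounds so far use horizons much longer than a round. The next result determines the order of $F$ without that restriction.

**Theorem 4.** *There is an absolute constant $\kappa_0>0$ such that, for all $c\ge2$, $\gamma\ge1/2$, $w\in[1,H]$ and $\tau\ge0$,*
$$\kappa_0\gamma^c\le F\le2\gamma^c.$$
*When $c\le H$, the lower bound uses four states and three actions.*

Thus near-optimal representations are guaranteed only at two extremes. Either the higher level acts at every step, or $\gamma^c$ is so small that only its first decision matters.

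These results are consistent with the conditional guarantee of Nachum et al. (2019). They show that no choice of representation learning loss can make that guarantee unconditional while Equation 1 is retained.

## 5 Removing the Loss

The loss can be avoided by restricting the environment or by slightly changing the interface between the levels.

**Claim 5.** *For all $c,\gamma,w,\tau$, we have $W=V^*$ in each of the following cases.*

*(a) The dynamics are deterministic, and every state has an action that stays in place.*

*(b) The higher level may choose one goal for steps $1,\dots,c-1$ and another for step $c$. Here two-dimensional representations with the $\ell_1$ distance come arbitrarily close to $V^*$.*

Part (a) covers idealized navigation, the setting in which goal-conditioned hierarchies are most often tested. Part (b) is the familiar device of a terminal value function. It locates the cause of the lower bounds in the use of a single goal for the whole round.

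## 6 Related Work

Our framework and both objectives come from Nachum et al. (2019), who give upper bounds on sub-optimality. Zhang et al. (2020) study restrictions of the goal space that preserve optimality. Hyeon et al. (2026) show that a goal representation sufficient for predicting values can be insufficient for predicting actions. In their setting the uncompressed goal is sufficient, whereas our lower bounds include it.

It is well known that a *given* hierarchy can be sub-optimal (Dietterich, 2000). Chua et al. (2021) give an example of the cost of committing to a subgoal, and Liu & Jing (2026) decompose the loss of a fixed task hierarchy into execution and policy terms. Timed subgoals (Gürtler et al., 2021) and reward-respecting subtasks (Sutton et al., 2023) address related weaknesses of goal reaching, and Claim 5(b) is in their spirit. We differ in optimizing over all state-based subtasks and determining the worst case that remains.

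Our question is also one of reward design. Abel et al. (2021) exhibit tasks that no Markov reward expresses. Here the task is itself a Markov reward, and the obstacle is passing it to a planner with a truncated horizon. Sorg et al. (2011) show that, for many such planners, reward design can reproduce any leaf evaluation. Potential-based shaping (Ng et al., 1999) achieves this using rewards on transitions. Our results quantify how badly it can fail with rewards on states. The jump in Theorem 2 borrows from Turner et al. (2021) the idea that most rewards favor states with more options.

## 7 Conclusion

A goal-conditioned hierarchy with $c$-step rounds can be limited to about $1/c$ of the optimal return, whatever its representation. This is exact in the long-horizon limit for the corrected objective's additive loss, and holds up to a factor of $O(\log c)$ for the standard objective's relative return. We leave that logarithm open and have not optimized $C_\epsilon$ or $\kappa_0$. The results are worst-case statements about exact maximizers of Equation 1. They do not cover lower levels that receive transition rewards or plan beyond the round.

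## A Two Facts About the Lower Level

**Scaling.** The entropy terms in Equation 2 are bounded. So if $r$ is replaced by $Mr$ and $M\to\infty$, every maximizer comes within $o(1)$ of maximizing $\sum_k\lambda_k\mathbb E\,r(s_k)$. We use this to prove guarantees. For the counterexamples we use the following first-order condition.

**Lemma 6.** *Let $\pi$ maximize Equation 2, with marginals $P_k$. Put $r_k=r-\tau\log P_k$, or $r_k=r$ if $\tau=0$. Then $r_k(s)$ is finite whenever some policy can reach $s$ at time $k$. On these reachable pairs define*
$$U_c=\lambda_cr_c,\qquad U_k(s)=\lambda_kr_k(s)+\max_a\mathbb E_{T(s'|s,a)}U_{k+1}(s').$$
*Almost surely, the action of $\pi$ at step $k$ maximizes the expectation of $U_k(s_k)$.*

*Proof.* The attainable sequences $(P_1,\dots,P_c)$ form a convex set, namely a linear image of the polytope of state-action occupancies. Suppose $\tau>0$ and a reachable pair has probability zero. Mixing in a little of a policy that reaches it raises the objective, because $-x\log x$ has infinite slope at 0. Hence there is no such pair.

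The objective is therefore differentiable along this set at its maximizer. First-order optimality says that $\pi$ maximizes the linear objective $\sum_k\lambda_k\mathbb E\,r_k(s_k)$, with the functions $r_k$ held fixed. Backward induction completes the proof. ∎

## B Proof of Theorem 2

### B.1 Part (a)

Use $r=MV^*$ with $M\to\infty$, and let $\pi$ be the resulting policy in one round. Define
$$\beta_k=\gamma^k\mathbb E R(s_k)\le\gamma^k,\qquad \psi_k=\gamma^k\mathbb EV^*(s_k)+\sum_{j=0}^{k-1}\gamma^j.$$
The linear objective is a positive combination of $\psi_1,\dots,\psi_c$, up to a constant.

Fix $0\le k<c$. Consider following $\pi$ for $k$ steps and acting optimally for the task afterwards, and mark this policy's quantities with primes. For every $i>k$, the Bellman equation gives
$$\psi'_i=\psi_k+\sum_{j=k}^{i-1}(\gamma^j-\beta'_j)\ge\psi_k+\gamma^k-\beta_k.$$
Since $\pi$ is within $o(1)$ of maximal, some $i>k$ satisfies
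$$\psi_i\ge\psi_k+\gamma^k-\beta_k-o(1)\ge\psi_k-o(1).$$
Following such indices from $0$ to $c$ gives $\psi_c\ge\psi_0+1-R(s_0)-o(1)$. With $\Gamma=\sum_{j=1}^{c-1}\gamma^j$, this reads
$$V^*(s_0)\le R(s_0)+\Gamma+\gamma^c\,\mathbb EV^*(s_c)+o(1).$$
Summing over rounds and using $R\ge0$,
$$V^*-W\le\frac{\Gamma}{1-\gamma^c}=\frac{\Gamma}{1+\Gamma}H\le\Big(1-\frac1c\Big)H.\qquad∎$$

### B.2 Part (b)

It suffices to take $\epsilon=1/L$ for an integer $L\ge16$ and to prove the bounds with $10\epsilon$ in place of $\epsilon$.

**The MDP.** Let $b=\lceil c/L\rceil$ and $N=L^2b$. Divide the cycle $\mathbb Z_N$ into consecutive blocks of length $b$, numbered $1,\dots,L^2$. States are pairs $(x,l)$ of a position $x\in\mathbb Z_N$ and a lane $l\in\{0,1\}$, and $R(x,l)=l$. Set
$$q=\frac{\epsilon}{3N},\qquad\delta=\frac{\epsilon}{8c},\qquad\theta_i=\frac{\delta^{-i}}{\sum_{j=1}^{L^2}\delta^{-j}},\qquad\eta=q\delta\theta_1,\qquad p=1-q-2\eta.$$
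Note that $c\le Lb<N$ and $p^N\ge1-\epsilon\ge1/2$.

An action is a pair $(l',s')\in\{0,1\}\times S$, and the default action has $l'=0$. From $(x,l)$, one of four things happens.

- *Advance*, with probability $p$. Move to $(x+1,l')$ if $x$ is last in its block, and to $(x+1,l)$ otherwise.
- *Drop*, with probability $q$. Draw $i\sim\theta$ and move to the first position of block $i$, in lane 0.
- *Noise*, with probability $\eta$. Move to a uniformly random state.
- *Jump*, with probability $\eta$. Move to $s'$ if $x$ is last in its block and $l=0$. Otherwise move to a uniformly random state.

Put $B=\log(|S|/\eta)$ and $\omega=\eta/(4|S|)$. We assume
$$H\ge Nc/\epsilon\qquad\text{and}\qquad H\omega^{L+2}\ge b(1+2B).\tag{3}$$
For fixed $L$, both $N$ and $1/\eta$ are bounded by polynomials in $c$. Hence (3) follows from $H\ge c^{C_\epsilon}$ for a suitable $C_\epsilon$. It implies $\lambda_c\ge H/2$.

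The policy that always chooses lane 1 is in that lane after any $b$ consecutive advances. So $V^*\ge\gamma^bp^bH\ge(1-2\epsilon)H$.

**The advantage of the paid lane.** Fix a round starting at position $x_0$, a function $r$, and the resulting policy $\pi$. In the notation of Lemma 6, define
$$\ell_k(x)=\log\frac{P_k(x,1)}{P_k(x,0)},\qquad\Delta_k(x)=r_k(x,1)-r_k(x,0),\qquad G_k(x)=U_k(x,1)-U_k(x,0).$$
Let $\Omega=\max r_c-\min r_c$. Noise ensures $|\ell_k|\le B$, and by definition
$$\Delta_k=\Delta_c+\tau(\ell_c-\ell_k)\le\Omega+\tau(\ell_c-\ell_k).\tag{4}$$

Let $\sigma_k$ be the maximum of $U_k$ minus its uniform average. Then $\sigma_k\ge(\max U_k-\min U_k)/|S|$.

Let $k<c$. If $x$ is last in its block, the two lanes differ only in the jump, so $G_k(x)=\lambda_k\Delta_k(x)-\eta\sigma_{k+1}$. Otherwise $G_k(x)=\lambda_k\Delta_k(x)+pG_{k+1}(x+1)$. Consequently, if the block of $x$ ends at $x+t-1$, where $1\le t\le b$ and $k+t\le c$, then
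$$G_k(x)=\sum_{h=0}^{t-1}p^h\lambda_{k+h}\Delta_{k+h}(x+h)-\eta p^{t-1}\sigma_{k+t}.\tag{5}$$

Let $\mathcal A$ be the event that all $c$ steps are advances. Call block $i$ *interior* if $i>L$ and its first position is $x_0+k$ for some $1\le k\le c-b$. We claim that every interior block satisfies
$$\Pr(\mathcal A\text{ occurs and the block is traversed in lane }1)\le3\epsilon.\tag{6}$$

**Case 1: $\Omega>\tau$.** We show by downward induction that
$$\sigma_k\ge\omega^{1+\lceil(c-k)/b\rceil}H\Omega\qquad(1\le k\le c).\tag{7}$$
At $k=c$ we have $\sigma_c\ge\lambda_c\Omega/|S|\ge\omega H\Omega$.

Suppose (7) holds at time $k+t$. Its exponent is at most $L+1$. By (4) and (3), the sum in (5) is at most
$$b(1+2B)\Omega\le\omega^{L+2}H\Omega\le\tfrac{\eta}{4}\sigma_{k+t}.$$
Since $p^{t-1}\ge1/2$, we obtain
$$G_k(x)\le-\tfrac{\eta}{4}\sigma_{k+t}<0.\tag{8}$$
Choose $x$ so that $t=\min(b,c-k)$. Then $\sigma_k\ge|G_k(x)|/|S|\ge\omega\sigma_{k+t}$, which proves (7) at time $k$.

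Now apply (8) with $t=b$ at the first position of an interior block. By Lemma 6, lane 1 is not chosen there, so (6) holds.

**Case 2: $\Omega\le\tau$.** If $\tau=0$, then $r$ is constant and the default action gives (6). So assume $\tau>0$.

Let $x=x_0+k$ be the first position of an interior block $i$, and let $0\le h<b$. A drop into block $i$ at step $c-h$, followed by $h$ advances, shows that
$$P_c(x+h,0)\ge q\theta_i/2.$$

Since $x+h\ne x_0+c$, a path ending at $(x+h,1)$ contains a step that is not an advance. Consider the last such step. Noise or a jump occurs in the round with probability at most $2\eta c$. If the step is a drop, it is followed by fewer than $Lb$ advances, and these include a change of lane. As $i>L$, the drop must be into a block $j<i$. Therefore
$$P_c(x+h,1)\le2\eta c+cq\sum_{j<i}\theta_j\le4cq\delta\theta_i=\epsilon q\theta_i/2.$$
Thus $\ell_c(x+h)\le\log\epsilon$ throughout the block.

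Suppose the event in (6) has positive probability. Then $G_k(x)\ge0$ by Lemma 6. By (5), $\Delta_{k+h}(x+h)\ge0$ for some $h<b$. By (4),
$$\ell_{k+h}(x+h)\le1+\ell_c(x+h)\le1+\log\epsilon.$$
Hence $P_{k+h}(x+h,1)\le e\epsilon$. The event in (6) implies $s_{k+h}=(x+h,1)$, so (6) follows.

**Adding up the rewards.** Let $X$ be the union of the first $L$ blocks, so $|X|=\epsilon N$. On $\mathcal A$, all but at most $2b-1\le1+2\epsilon c$ of the times $1,\dots,c$ are spent in interior blocks or in $X$. Also $\Pr(\mathcal A)\ge1-\epsilon$. By (6),
$$\sum_{k=1}^c\mathbb ER(s_k)\le1+6\epsilon c+\mathbb E[\text{number of visits to }X\text{ in the round}].$$

Under any policy, $N$ consecutive times visit each position exactly once with probability at least $1-\epsilon$. They therefore include at most $2\epsilon N$ visits to $X$ in expectation. So any $N$ consecutive rounds earn expected reward at most $Nc(1/c+8\epsilon)$, whatever the higher level does. Using $n/(1-\gamma^n)\le H+n$ with $n=Nc$, and then (3),
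$$W\le1+(H+Nc)(1/c+8\epsilon)\le(1/c+10\epsilon)H.\qquad∎$$

## C Proof of Theorem 3

### C.1 Part (a)

Use $r=V^*+(c-1)R$. For the resulting policy, put $\beta_k=\gamma^k\mathbb ER(s_k)$ and $\phi_k=\gamma^k\mathbb EV^*(s_k)-\beta_k$. The objective is proportional to $\sum_{i=1}^c(\phi_i+c\beta_i)$.

Switching to an optimal task policy after $k<c$ steps gives $\phi'_i=\phi_k-\sum_{k<j\le i}\beta'_j$ for $i>k$. Each $\beta'_j$ is subtracted at most $c$ times when these are summed. Optimality of the lower level therefore gives
$$\sum_{i>k}(\phi_i+c\beta_i)\ge\sum_{i>k}(\phi'_i+c\beta'_i)\ge(c-k)\phi_k.$$
So some $i>k$ has $\phi_k\le\phi_i+c\beta_i$. Following such indices from $0$ to $c$ gives $\phi_0\le\phi_c+c\sum_{i=1}^c\beta_i$. Summing over rounds yields $V^*-R\le c(W-R)$, and hence $V^*\le cW$. ∎

### C.2 Part (b)

**The MDP.** Let $\epsilon=4(\ln c)/c$ and $\eta=\epsilon/c^2$. Take $c$ large enough that $32\epsilon<1$ and $1/\epsilon\le c/4-1$. The states are a ring $\mathbb Z_c$, an absorbing state $z$, and a state $u$ that leads to $z$. The reward is 1 at $u$ and 0 elsewhere. At ring state $x$ the actions are as follows.

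- *Walk*, the default, moves to $x+1$.
- *Wait* and *skip* move to $x$ and $x+2$ respectively with probability $1-\epsilon$, and otherwise to $z$.
- *Quit* moves to $u$ with probability $32\epsilon$, and otherwise to $z$.
- *Harvest*, at $x=0$, moves to $u$ with probability $\eta$, and otherwise to $1$. Elsewhere it is identified with walking.

Walking and harvesting reaches $u$ almost surely, so $V^*\to1$ on the ring as $\gamma\to1$.

The objective is linear, so every maximizer is a mixture of deterministic maximizers. A deterministic policy has a *plan*: the sequence of actions it takes in a round while it remains on the ring. Call a plan *safe* if it only walks and harvests. A safe plan leaves state 0 exactly once.

**Early harvests cannot be induced safely.** We show that if a safe maximizing plan harvests at a step $j\le c-1/\epsilon$, then $r$ is constant. In that case the default action is used, so the lower level never runs such a plan.

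Normalize $r(z)=0$, and put $\alpha=r(u)$ and $x_k=x_0+k$. For $k\ge j$ let $Z_k=\sum_{i=k}^c\lambda_ir(x_i)$. Conditional on being on the ring, the plan's value from step $k>j$ onward is $Z_k$. From step $j$ onward it is
$$Y=\eta\lambda_j\alpha+(1-\eta)Z_j.$$
Every step is reached with positive probability, so no deviation can improve these values.

Walking at step $j$ shows $Z_j\le\lambda_j\alpha$, and hence $Y\le\lambda_j\alpha$. Quitting at step $j$ shows $Y\ge32\epsilon\lambda_j\alpha$. Together these give $\alpha\ge0$. Quitting at step $k>j$ then shows
$$Z_k\ge32\epsilon\lambda_k\alpha\ge0.$$

For $j\le k<c$, consider skipping at step $k$, walking to reach $x_c$ at time $c-1$, and then waiting. This has value
$$(1-\epsilon)Z_{k+1}/\gamma+(1-\epsilon)^2Z_c\ \ge\ (1-\epsilon)Z_{k+1}+(1-\epsilon)^2Z_c.$$
That value is at most $Z_k$ if $k>j$, and at most $Y$ if $k=j$. Iterating, and using $c-j\ge1/\epsilon$ and $\gamma^c\ge1/2$,
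$$\lambda_j\alpha\ge Y\ge(1-\epsilon)^2Z_c\sum_{i=0}^{c-j-1}(1-\epsilon)^i\ge\frac{Z_c}{8\epsilon}\ge4\lambda_c\alpha\ge2\lambda_j\alpha.$$
Thus $\alpha=0$ and $r(x_c)=0$.

Now let $1\le k<c$, and suppose $r(x_i)=0$ for all $k<i\le c$. Quitting at step $k$ shows $r(x_k)\ge0$. Waiting at step $k+1$, and then quitting if steps remain, shows $r(x_k)\le0$. By downward induction $r$ vanishes on $x_1,\dots,x_c$, which is the whole ring. So $r$ is constant.

**Adding up the rewards.** Start at the ring state from which a safe plan leaves 0 at step $\lceil c/2\rceil$. Each wait or skip changes this index by one for later rounds. In a round that begins after fewer than $c/4$ waits and skips, the index is at most $3c/4+1\le c-1/\epsilon$. A safe plan run in such a round does not harvest. This leaves three ways to reach $u$.

1. The agent quits. This can happen only once, and contributes probability at most $32\epsilon$.
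2. The agent first survives at least $c/4$ waits and skips. This has probability at most $(1-\epsilon)^{c/4}\le1/c$.
3. The agent harvests during an unsafe plan. Each unsafe plan leaves the ring with probability at least $\epsilon$, so at most $1/\epsilon$ of them are run in expectation. Each harvests successfully with probability at most $c\eta$, for a total of at most $1/c$.

Since $u$ is visited at most once, $W\le32\epsilon+2/c\le130(\ln c)/c$. ∎

## D Proof of Theorem 4

**Upper bound.** Use $r=MR$ with $M\to\infty$ in the first round. Compared with an optimal policy, the lower level loses at most $w\gamma^c+o(1)$ in discounted reward before time $c$. It loses at most $H\gamma^c$ from time $c$ onward. Hence $F\le2\gamma^c$.

**The MDP for the lower bound.** Let $n=\min(c,\lfloor H\rfloor)\ge2$. We first treat rounds of length $n$. Put
$$\nu=1-\frac1n,\qquad\beta=\gamma\nu,\qquad\mu=\frac{\gamma}{32n},\qquad\Delta=\frac1{8(1-\gamma\beta)},\qquad\kappa=\frac\Delta H.$$
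Then $\gamma^n\ge1/4$, $\nu^n\in[1/4,1/e]$, $\Delta\in[n/24,n/8]$ and $\kappa\le1/8$.

The states $u,v,y,z$ have rewards $\frac18,0,1,0$, and $y,z$ are absorbing. The actions are $a\in\{-1,0,1\}$, with default 1. For $s\in\{u,v\}$ let
$$\begin{aligned}T(u\mid s,a)&=\beta\mathbf 1[s=u]+\frac{\gamma}{2n}+\mu a,&T(v\mid s,a)&=\gamma-T(u\mid s,a),\\ T(y\mid s,a)&=\frac{1-\gamma}2-\mu\kappa\Big(a+\frac{|a|}{100}\Big),&T(z\mid s,a)&=1-\gamma-T(y\mid s,a).\end{aligned}$$
All four probabilities are positive. Since $\mu\kappa\le(1-\gamma)/256$, the last two lie within $(1-\gamma)/200$ of $(1-\gamma)/2$.

Actions have the same effect at $u$ and $v$, so $V^*(u)-V^*(v)=\Delta$. Also $V^*(y)-V^*(z)=H$. It follows that action 0 is optimal, and that the other two have gap
$$V^*(s)-Q^*(s,\pm1)=\gamma\mu\Delta/100\ge g_0$$
for an absolute constant $g_0>0$.

**When the lower level chooses action 0.** Consider a round starting at $u$. Put
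$$\alpha=r(u)-r(v),\qquad\zeta=r(y)-r(z),\qquad\ell_i=\log\frac{P_i(u)}{P_i(v)},\qquad m_i=\log\frac{P_i(y)}{P_i(z)}.$$
Let $\Lambda_k=\sum_{i=k}^n\lambda_i$ and $B_k=\sum_{i=k}^n\lambda_i\beta^{i-k}$. Let $\bar\ell_k$ be the average of $\ell_k,\dots,\ell_n$ with weights $\lambda_i\beta^i$. Let $\bar m_k$ be the average of $m_k,\dots,m_n$ with weights $\lambda_i$. The recursion of Lemma 6 gives
$$e_k:=U_k(u)-U_k(v)=B_k(\alpha-\tau\bar\ell_k),\qquad \zeta_k:=U_k(y)-U_k(z)=\Lambda_k(\zeta-\tau\bar m_k).$$
At $u$ or $v$, the action at step $k$ maximizes $ae_k-\kappa(a+|a|/100)\zeta_k$. So action 0 can be used only if
$$0.99\,\kappa\zeta_k\le e_k\le1.01\,\kappa\zeta_k.\tag{9}$$
In particular, this requires $\zeta_k\ge0$.

Call step $j$ *early* if $j\le n/2$, and step $k$ *late* if $k>n-n/200$. We show that action 0 cannot be used with positive probability at both an early step $j$ and a late step $k$.

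For the late step, $B_k/\Lambda_k\ge\beta^{n/200}\ge16^{-1/200}>0.985$. For the early step, at least half of the indices $i\in[j,n]$, including $n$, satisfy $i-j\ge n/4$. These have $\lambda_i\ge1/4$ and the others have $\lambda_i\le1$, so they carry at least $1/5$ of $\Lambda_j$. Hence
$$B_j/\Lambda_j\le1-(1-e^{-1/4})/5<0.96.$$

If (9) holds at both steps, then with $\kappa'=1.03\kappa$,
$$\alpha-\tau\bar\ell_j\ge\kappa'(\zeta-\tau\bar m_j),\qquad\alpha-\tau\bar\ell_k\le\kappa'(\zeta-\tau\bar m_k).$$
The first inequality is strict unless $\zeta_j=0$. Subtracting,
$$\tau(\bar\ell_j-\bar\ell_k)\le\tau\kappa'(\bar m_j-\bar m_k),\qquad\text{strictly unless }\zeta_j=0.\tag{10}$$

**The entropy terms.** Let $x_i=P_i(u)/\gamma^i$, so that $x_0=1$ and $\ell_i=\log\frac{x_i}{1-x_i}$ for $i\ge1$. Under any policy,
$$x_{i+1}=\nu x_i+\frac1n\Big(\frac12+\frac{\bar a_i}{32}\Big)\qquad\text{for some }|\bar a_i|\le1.\tag{11}$$
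For $i\le n$ this gives $x_i-\frac12\ge\frac{\nu^i}2-\frac1{32}\ge\frac3{32}$. Therefore $x_i-x_{i+1}\ge1/(16n)$ and $\ell_i-\ell_{i+1}\ge1/(4n)$ for $1\le i<n$. Also $|m_i|\le\log(101/99)<1/32$.

Let $\chi=1-\Lambda_k/\Lambda_j>0$ be the share of $[j,k)$ in the weights defining $\bar m_j$. Then $|\bar m_j-\bar m_k|\le\chi/16$.

The share of $[j,k)$ in the weights defining $\bar\ell_j$ is at least $\chi$, because $\beta^i$ decreases. Those weights decrease on $[j,k)$, so the weighted mean of $k-i$ there is at least $(k-j)/2\ge n/8$. The weighted mean of $\ell_i$ there is thus at least $\ell_k+\frac1{32}\ge\bar\ell_k+\frac1{32}$. Consequently,
$$\bar\ell_j-\bar\ell_k\ge\chi/32>\kappa'|\bar m_j-\bar m_k|.$$
So (10) forces $\tau=0$ and $\zeta=0$, and then (9) forces $\alpha=0$. In that case all policies tie and the default action is used, a contradiction.

**Adding up the losses.** We use the performance difference identity (Kakade & Langford, 2002),
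$$V^*(s_0)-V^\pi(s_0)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[V^*(s_t)-Q^*(s_t,a_t)\big].$$
In a round starting at $u$, action 0 is avoided at all early steps or at all late steps. In either case there are at least $n/200$ such steps. Each is taken from $\{u,v\}$ with probability at least $1/4$ and has discount at least $1/4$. The round therefore contributes at least $g_1n$, where $g_1=g_0/3200$.

Suppose $c=n$, and start at $u$. By (11), $\Pr(s_t=u)\ge\frac{15}{32}\gamma^t$ at all times. Summing over rounds,
$$V^*(u)-W(u)\ge\frac{15}{32}\cdot\frac{g_1c}{1-\gamma^{2c}}\ge\frac{15}{64}g_1H.$$

Suppose $c>n$. Prepend a deterministic path of $c-n$ states leading to $u$. The last $n$ weights of the first round are $\gamma^{c-n}$ times those used above, so the same analysis applies. That round alone loses at least $\gamma^{c-n}g_1n\ge\gamma^cg_1H/2$. ∎

## E Proof of Claim 5

(a) From $s_0$, let $s_{k+1}$ be a successor of $s_k$ that maximizes $V^*$, and stay in place whenever staying is a maximizer. This path is optimal. Along it, $V^*$ increases strictly until the path stops moving for good.

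Let $r=V^*$ on $\{s_0,\dots,s_c\}$. Make $r$ so negative elsewhere that no maximizer of the linear objective leaves this set. Every successor of $s_i$ has value at most $V^*(s_{i+1})$. By induction, any path $s'_k$ within the set satisfies $s'_k\in\{s_0,\dots,s_k\}$. Hence $r(s'_k)\le r(s_k)$, with equality only if $s'_k=s_k$.

The optimal path is therefore the unique maximizing path of the linear objective. By scaling, it is followed with probability tending to one in each round, so $W=V^*$.

(b) Use $r=MR$ at steps $1,\dots,c-1$ and $r=MV^*/w$ at step $c$. The linear objective is then proportional to
$$\mathbb E\Big[\sum_{k=1}^{c-1}\gamma^kR(s_k)+\gamma^cV^*(s_c)\Big],$$
whose maximum is $V^*(s_0)-R(s_0)$. By scaling, the loss per round tends to zero as $M\to\infty$.

To realize both rewards, take $f=\frac M2(R+V^*/w,\ R-V^*/w)$ with the $\ell_1$ distance. For sufficiently large $K$, the goals $(K,K)$ and $(K,-K)$ give $MR$ and $MV^*/w$ up to additive constants. ∎
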